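# Normalized Update Reaggregation Turns Client Momentum into Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), client updates are often nearly orthogonal, so their mean is much shorter than a typical update. FedMRUR restores the lost length at the server, but it was not known whether this improves the order of convergence. We prove that it gives the optimal quadratic speedup when the restored update is fed back as momentum. For convex clients with a common minimizer, a root-mean-square version of the rule has last-iterate error $O(R^2/T^2)$ after $T$ rounds, where $R$ is the initial distance to the solutions. Under quadratic growth with unknown constant $\mu$, the same rule converges at the rate $e^{-\Omega(T\sqrt\mu)}$. It uses no schedule, restart or tuned server parameter, and it never moves away from a solution, whichever clients participate. With a cap on the rescaling factor and a moment condition, both this rule and the original mean of norms also achieve linear speedup in the cohort size. Lower bounds show that these rates are optimal up to logarithms, and that neither reaggregation nor fixed momentum achieves them alone.

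## 1 Introduction

In each round of FL, a server sends a model to a cohort of clients and combines the updates they obtain by local training. Charles et al. [2] observed that these updates become nearly orthogonal, so that averaging discards most of their length.

An et al. [1] address this in FedMRUR. Their server keeps the direction of the mean update and replaces its length by the mean of the client norms. The result also serves as the clients' momentum in the next round. Their experiments show a benefit, but their convergence rate has the same order as that of the method without reaggregation. Their central question therefore remains: **can restoring the norm recover the speed lost to averaging?**

A longer step alone cannot, because it overshoots in directions of high curvature and the iterates zigzag. The gain comes from the interaction with momentum. Reaggregation ties the speed of the model to the disagreement among clients, which measures the remaining loss. This produces the damping that an accelerated method needs, without estimating any problem constant.

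We study a simplified form of FedMRUR, called **FedNRM** (normalized reaggregation with momentum). The main contributions are as follows.

- **Optimal acceleration.** FedNRM improves the worst-case round complexity of norm-compensating rules from $R^2/\epsilon$ to $R/\sqrt\epsilon$, and from $1/\mu$ to $1/\sqrt\mu$ up to logarithms. One fixed rule attains both rates and adapts to every Hölderian error bound between them (Theorem 2).
- **Stability and linear speedup.** The distance to every solution is nonincreasing for every sequence of cohorts (Theorem 1). With random cohorts of size $S$ and the conditions of Theorem 3, the capped rule needs $O(R/\sqrt\epsilon+R^2/(S\epsilon))$ rounds without retuning for $S$.
- **Matching negative results.** Both terms are necessary, and removing either ingredient of the method removes the acceleration (Theorem 4).

## 2 Related Work

**Aggregation scheme.** Enlarging the mean update goes back to Pierra's extrapolated projection method [3]. FedExP [4] and FedExProx [5] bring it to FL and analyze it for clients with a common minimizer. The sharpest analysis we know, by Anyszka et al. [6], is linear in the condition number of the underlying surrogate objective. To our knowledge, no accelerated rate was known for a norm-compensating rule. For general convex losses, non-affine aggregation can obstruct last-iterate convergence [7].

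**Momentum and acceleration.** FedMRUR takes its client momentum from FedCM [8]. We apply the momentum at the start of local training, as in FedACG [9]. Nesterov's method [10] attains the optimal deterministic rates using a schedule or knowledge of $\mu$. Restarts remove the need for $\mu$ when the optimal value is known [11]. Tuned stochastic methods attain the optimal minibatch rate under interpolation [12]; see [13] for recent minimax results. Standard stochastic Nesterov momentum can diverge even in this setting [14]. The rates themselves are thus known. What is new is that a time-invariant aggregation rule attains them while remaining monotone under arbitrary participation.

**Feedback damping.** The closest single-machine methods set their momentum from the known optimal value. Barré et al. [15] prove complexity $(L/\mu)^{3/4}$ for such a method. Goujaud et al. [16] obtain optimality on quadratics, and Maier et al. [17] obtain rates arbitrarily close to $1/t^2$ in continuous time. Energy-conserving descent [18] also makes speed a function of the loss. Our proofs use an energy and the inner product of velocity with displacement, two classical tools for inertial dynamics [19].

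## 3 Methodology

### 3.1 Problem setup

There are $P$ clients with convex losses $f_i$, each normalized to have minimum value zero. The goal is to minimize $F=\frac1P\sum_i f_i$.

Following [5, 20], we describe local training by a surrogate loss $\phi_i$: training started at $y$ returns $y-\nabla\phi_i(y)$. This covers the following procedures.

- **One gradient step** on an $L$-smooth loss: $\phi_i=f_i/L$.
- **A FedProx step:** $\phi_i(y)=\min_x\{\gamma f_i(x)+\frac12\|x-y\|^2\}$.
- **Exact local training**, which returns the nearest local minimizer: $\phi_i=\frac12\operatorname{dist}(\cdot,\arg\min f_i)^2$.
- **$K$ gradient steps** of size $1/L$ on a least-squares loss with Hessian $A_i\preceq LI$: $\phi_i$ is quadratic with Hessian $I-(I-A_i/L)^K$.

In each case $\phi_i$ and $f_i$ have the same minimizers. We state our results for $\Phi=\frac1P\sum_i\phi_i$. For $L$-smooth losses they transfer to $F$, since $F\le L\Phi$ in the first, third and fourth cases, and $F\le(L+1/\gamma)\Phi$ in the second [5].

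**Notation.** We write $X^*=\arg\min\Phi$ and $R=\operatorname{dist}(x_0,X^*)$. The symbol $\operatorname{avg}$ denotes the average over the current cohort, and $\Phi_t=\operatorname{avg}\phi_i$ is the cohort loss in round $t$. The letter $C$ denotes absolute constants. All results hold in any real Hilbert space.

### 3.2 FedNRM algorithm

**Algorithm 1.** Set $\beta=1/4$ and $m_0=0$. For $t=0,1,\dots$:

1. The server sends the model $x_t$ and the momentum $m_t$ to the cohort.
2. Client $i$ trains from $y_t=x_t+m_t$ and returns its displacement from $x_t$,
$$u_i=m_t-\nabla\phi_i(y_t).$$
Under option R it also returns the scalar $\rho_i=2\phi_i(y_t)-\|\nabla\phi_i(y_t)\|^2$.
3. The server computes $\bar u_t=\operatorname{avg}u_i$ and one of the lengths
$$\text{(M)}\quad s_t=\operatorname{avg}\|u_i\|,\qquad\qquad\text{(R)}\quad s_t=\big(\operatorname{avg}(\|u_i\|^2+\rho_i)\big)^{1/2}.$$
4. It sets $\theta_t=\beta s_t/\|\bar u_t\|$. In the *capped* variant, $\theta_t$ is replaced by $\min\{1,\theta_t\}$. If $\bar u_t=0$, it sets $\theta_t=1$.
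5. It updates $m_{t+1}=\theta_t\bar u_t$ and $x_{t+1}=x_t+m_{t+1}$.

**Normalized aggregation.** Option M without the cap is the aggregation rule of [1], with the momentum weight and the global learning rate both equal to $\beta$. We omit the regularizer and the sharpness-aware step of that paper. The cap limits the norm ratio $s_t/\|\bar u_t\|$ to $4$.

**Residual loss.** The scalar $\rho_i$ measures the loss that local training leaves behind. For FedProx it is $2\gamma$ times the loss of the trained model. For exact local training it is zero, and option R is simply the root mean square of the update norms.

## 4 Convergence Analysis

**Assumption 1.** Each $\phi_i$ is convex, has a $1$-Lipschitz gradient, and satisfies $\min\phi_i=0$.

**Assumption 2.** The clients have a common minimizer, so that $X^*=\{z:\Phi(z)=0\}\neq\emptyset$.

**Assumption 3.** There is $\nu\ge1$ such that $\frac1P\sum_i\phi_i(x)^2\le\nu\,\Phi(x)^2$ for all $x$. For option M, there is also $\kappa\ge1$ such that $\|\nabla\phi_i(x)\|^2\ge2\phi_i(x)/\kappa$ for all $i$ and $x$.

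Assumption 1 holds for all four local procedures. Assumption 2 is the overparameterized setting of [4–6]; it allows arbitrarily different Hessians and solution sets. Assumption 3 is used only in Theorem 3. It prevents the loss from concentrating on rare clients. Exact local training has $\kappa=1$.

We say that $\Phi$ has *$\mu$-quadratic growth* if $\Phi(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$.

**Proof sketch.** We first show that the alignment of the momentum with the direction to a solution accumulates the clients' losses, discounted by the factors $\theta_t$. We then show that, under option R, discounting can occur only when the updates become shorter: $s_{t+1}^{16}\le\theta_ts_t^{16}$. Thus either the updates shrink or alignment builds up. Since alignment is bounded by speed times distance, the updates must shrink at the accelerated rate. Complete proofs are in Appendix A.

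**Theorem 1 (arbitrary participation).** *Let Assumptions 1 and 2 hold. For either option, with or without the cap, and for every sequence of cohorts,*
$$\|x_{t+1}-z\|\le\|x_t-z\|\quad\text{for all }z\in X^*,\qquad\qquad\sum_{t\ge0}\Phi_t(x_t)\le16R^2 .$$

**Theorem 2 (acceleration).** *Let Assumption 1 hold. Run option R with full participation, with or without the cap.*

*(a) Under Assumption 2, every iterate satisfies*
$$\Phi(x_t)\le\frac12\Big(\frac{240R}{t+1}\Big)^2 .$$
*More generally, suppose that $\operatorname{dist}(x,X^*)\le M(2\Phi(x))^{q/2}$ whenever $\operatorname{dist}(x,X^*)\le R$, for some $q\in[0,1)$. Then*
$$\Phi(x_t)\le\frac12\Big(\frac{240M}{(1-q)(t+1)}\Big)^{2/(1-q)} .$$

*(b) Under Assumption 2 and $\mu$-quadratic growth,*
$$\Phi(x_t)\le\tfrac32\,\mu^{-1/14}\,e^{-t\sqrt\mu/112}\,\Phi(x_0).$$

*(c) Without Assumption 2, for every point $z$ and every $T$,*
$$\min_{t\le T}\Phi(x_t)\le\max\Big\{16\,\Phi(z),\ \frac12\Big(\frac{480\|x_0-z\|}{T+1}\Big)^2\Big\}.$$

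**Theorem 3 (linear speedup).** *Let Assumptions 1–3 hold and use the cap. In each round, draw a fresh uniform cohort of $S$ clients, with or without replacement. Put $\chi=1$ for option R and $\chi=2\kappa\nu$ for option M. For $0<\epsilon<\Phi(x_0)$, let $T_\epsilon$ be the first $t$ with $\Phi(x_t)+\frac12\|m_t\|^2\le\epsilon$. Then*
$$\mathbb E\,T_\epsilon\le C\Big(R\sqrt{\frac\chi\epsilon}+\frac{(\chi+\nu)R^2}{S\epsilon}\Big).$$
*Under $\mu$-quadratic growth,*
$$\mathbb E\,T_\epsilon\le C\Big(\sqrt{\frac\chi\mu}+\frac{\chi+\nu}{S\mu}\Big)\Big\lceil\log_2\frac{\Phi(x_0)}\epsilon\Big\rceil ,$$
*and $\operatorname{dist}(x_t,X^*)^2\le2\epsilon/\mu$ for all $t\ge T_\epsilon$. With full participation, the terms containing $1/S$ disappear and $\Phi(x_t)\le\epsilon$ for all $t\ge T_\epsilon$.*

**Remark 1.** Capped option R satisfies all three theorems at once. Its server uses none of $R,\mu,q,\nu,\epsilon$ or the round number.

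**Remark 2.** Consider exact local training onto affine sets, and let $\mu$ be the smallest nonzero eigenvalue of $\nabla^2\Phi$. Without momentum, the ratio of the root-mean-square update norm to the norm of the mean is $\sqrt{2\Phi}/\|\nabla\Phi\|$. Its maximum is $1/\sqrt\mu$. The improvement from $1/\mu$ to $1/\sqrt\mu$ therefore equals the worst norm reduction that averaging causes.

**Remark 3.** Suppose that $\Phi$ attains a known minimum value $\Phi^*$ and has a known smoothness constant $\lambda\le1$. With full participation, the server can treat $(\Phi-\Phi^*)/\lambda$ as a single client, whose value and gradient it recovers from the option R messages. Theorem 2 then applies without a common minimizer. It gives $\widetilde O(\sqrt{\lambda/\mu})$ rounds, the square root of the bound in [6]. In particular, it gives a time-invariant, restart-free accelerated method for any smooth convex function with known optimal value and smoothness.

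## 5 Ablation and Optimality

We isolate each component on explicit instances. All of them use exact local training onto affine sets and satisfy Assumptions 1–3 with $\kappa=1$ and $\nu\le3$.

For $0<\mu<1/2$, the *two-line instance* has two clients in $\mathbb R^2$. Their solution sets are the lines through the origin with unit normals $(\sqrt\mu,\pm\sqrt{1-\mu})$. Writing $x=(a,b)$, we have $\Phi(x)=\frac12(\mu a^2+(1-\mu)b^2)$.

**Theorem 4.**

*(i) Reaggregation alone. On the two-line instance, consider $x_{t+1}=x_t-\sigma(x_t)\nabla\Phi(x_t)$. Suppose that $\sigma$ is continuous away from zero and invariant under positive scaling and coordinate sign changes. Then some $x_0\ne0$ satisfies $\|x_t\|\ge(1-2\mu)^t\|x_0\|$ for all $t$.*

*(ii) Momentum alone. On the same instance, fix any $\beta\in(0,1)$ and set $\theta_t\equiv\beta$ in Algorithm 1. From $x_0=(1,0)$, we have $\|x_t\|\ge1/2$ for all $t\le(1-\beta)/(2\beta\mu)$.*

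*(iii) Full participation. For $0<\mu<1/4$, there is a two-client instance with $\mu$-quadratic growth on which every distributed zero-respecting algorithm has, after $T$ rounds,*
$$\Phi(x_T)\ge\tfrac\mu2(1-2\sqrt\mu)^{2T}R^2 .$$

*(iv) Sampling. For all $S$ and $T$, there is a family of instances with $\mu=1/(2ST)$ on which every algorithm using $T$ random cohorts of size $S$ has worst-case expected error at least $R^2/(8ST)$.*

A zero-respecting algorithm starts at the origin. Each party may use only coordinates that have been nonzero in a message it received, or in a gradient or projection it computed. Local work and message size are unlimited.

Part (i) covers both normalization options with any fixed learning rate, as well as Pierra's rule and the unregularized FedExP step. Taking $\mu=1/(4T)$ in (i) gives $\Phi(x_T)\ge R^2/(32T)$. Taking $\mu=1/(16T^2)$ in (iii) gives $\Phi(x_T)\ge R^2/(128T^2)$. The following table summarizes the dependence on $\mu$ under full participation.

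| Reaggregation | Momentum | Rounds |
|---|---|---|
| yes | no | $\Omega(1/\mu)$ |
| no | fixed | $\Omega(1/\mu)$ |
| yes | fixed | $\widetilde O(1/\sqrt\mu)$, optimal |

## 6 Conclusion

Restoring the norm of the mean update changes the order of convergence when that update is reused as momentum. The resulting method accelerates, adapts to unknown growth, and is stable under arbitrary participation.

**Limitations.** The analysis requires convexity and local training of the form in Section 3.1. Exact convergence requires a common minimizer or a known optimal value. We prove acceleration for the original mean of norms only with the cap and Assumption 3; the uncapped case remains open. The constants are not optimized, and we report no numerical experiments.

## Appendix A. Proofs for the Convergence Analysis

Define $u_i$ and $\rho_i$ as in Algorithm 1 for every client, whether or not it participates. Assumption 1 gives $\|\nabla\phi_i\|^2\le2\phi_i$, so $\rho_i\ge0$. Put
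$$Q_t=\operatorname{avg}(\|u_i\|^2+\rho_i).$$
For every variant of the algorithm,
$$\|\bar u_t\|\le s_t\le\sqrt{Q_t},\qquad\|m_{t+1}\|\le\tfrac14\sqrt{Q_t},\qquad\theta_t\ge\tfrac14. \tag{1}$$

### A.1 Preliminary lemmas

**Lemma 5.** *Write $x=x_t$ and $m=m_t$. For every client $i$ and all vectors $h$ and $z$,*
$$2\phi_i(x+h)\le\rho_i+\|h-u_i\|^2, \tag{2}$$
$$\|u_i\|^2+\rho_i\le2\phi_i(x)+\|m\|^2, \tag{3}$$
$$\langle u_i-m,z-x\rangle\ge\tfrac12\big(\|u_i\|^2+\rho_i-\|m\|^2\big)-\phi_i(z), \tag{4}$$
$$\|u_i+\nabla\phi_i(x)\|\le\|m\|. \tag{5}$$

*Proof.* Let $y=x+m$ and $g=\nabla\phi_i(y)$. Smoothness gives
$$2\phi_i(x+h)\le2\phi_i(y)+2\langle g,h-m\r�angle+\|h-m\|^2=\rho_i+\|h-m+g\|^2,$$
which is (2).

Expanding $u_i=m-g$ gives
$$\tfrac12\big(\|u_i\|^2+\rho_i-\|m\|^2\big)=\phi_i(y)+\langle g,x-y\rangle .$$
By convexity, the right side is at most $\phi_i(z)+\langle g,x-z\rangle$. This proves (4), and the case $z=x$ is (3).

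Finally, the map $I-\nabla\phi_i$ is nonexpansive. Comparing its values at $y$ and $x$ proves (5). ∎

Taking $h=0$ in (2) gives
$$2\Phi_t(x_t)\le Q_t. \tag{6}$$

For a fixed point $z$, define the *alignment* and the *gain* by
$$V_t=\langle m_t,z-x_t\rangle-\tfrac34\|m_t\|^2,\qquad G_t=\tfrac1{16}Q_t+\tfrac14\|m_t\|^2-\Phi_t(z).$$
Note that $V_0=0$.

**Lemma 6.** *For every variant and every cohort,*
$$V_{t+1}\ge\theta_t(V_t+G_t), \tag{7}$$
$$V_t+G_t\le\sqrt{Q_t}\,\|x_t-z\|, \tag{8}$$
$$\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2V_{t+1}. \tag{9}$$

*Proof.* Averaging (4) gives
$$\langle\bar u_t,z-x_t\rangle\ge V_t+G_t+\tfrac7{16}Q_t .$$
Together with (1), this proves (8).

Since $x_{t+1}=x_t+m_{t+1}$ and $m_{t+1}=\theta_t\bar u_t$,
$$V_{t+1}=\theta_t\Big(\langle\bar u_t,z-x_t\rangle-\tfrac74\|m_{t+1}\|\,\|\bar u_t\|\Big).$$
By (1), the subtracted term is at most $\frac7{16}Q_t$, which proves (7).

Expanding the square gives $\|x_t-z\|^2-\|x_{t+1}-z\|^2=2V_{t+1}+\frac52\|m_{t+1}\|^2$, which proves (9). ∎

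**Lemma 7.** *For option R with full participation, $Q_{t+1}^8\le\theta_tQ_t^8$.*

*Proof.* Apply (3) in round $t+1$, and then (2) in round $t$ with $h=m_{t+1}$:
$$Q_{t+1}\le2\Phi(x_{t+1})+\|m_{t+1}\|^2\le Q_t-2\langle\bar u_t,m_{t+1}\rangle+2\|m_{t+1}\|^2=Q_t+2\|m_{t+1}\|^2\Big(1-\frac1{\theta_t}\Big).$$
If $\theta_t=1$, the claim follows. Otherwise $\|m_{t+1}\|^2=Q_t/16$. Using $1-1/\theta\le\log\theta$ and $1+a\le e^a$, we obtain
$$Q_{t+1}\le Q_t\big(1+\tfrac18\log\theta_t\big)\le Q_t\,\theta_t^{1/8}.\qquad∎$$

### A.2 Proof of Theorem 1

Let $z\in X^*$. Then $\Phi_t(z)=0$, so $G_t\ge0$. By (1), (7) and induction, $V_t\ge0$ and $V_{t+1}\ge G_t/4$. Inequality (9) now gives monotonicity. Summing it from any time $t_0$ gives
$$\sum_{t\ge t_0}V_{t+1}\le\tfrac12\|x_{t_0}-z\|^2,\qquad\sum_{t\ge t_0}G_t\le2\|x_{t_0}-z\|^2. \tag{10}$$
By (6), $\Phi_t(x_t)\le8G_t$. Take $t_0=0$ and the point $z\in X^*$ nearest to $x_0$. ∎

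### A.3 Proof of Theorem 2

If some $Q_k$ vanishes, then all later ones vanish by Lemma 7, and the corresponding losses vanish by (6). We may therefore assume that $Q_k>0$ up to the time considered.

Suppose that, for some $z$ and $c>0$, we have $G_k\ge cQ_k$ for all $k\le t$. Then $V_k\ge0$ for these $k$. Inequality (7) and Lemma 7 give, for $k<t$,
$$\frac{V_{k+1}}{Q_{k+1}^8}\ge\frac{V_k}{Q_k^8}+cQ_k^{-7}.$$
Recall that $Q_k=s_k^2$, and put $Y_t=\sum_{k=0}^ts_k^{-14}$ and $Y_{-1}=0$. Summing gives $V_t+G_t\ge cQ_t^8Y_t$. By (8),
$$cY_t\le s_t^{-15}\,\|x_t-z\|. \tag{11}$$

Under Assumption 2, this holds with $c=1/16$ for every $z\in X^*$. We may then replace $\|x_t-z\|$ by $\operatorname{dist}(x_t,X^*)$, which is at most $R$ by Theorem 1.

**(a)** The error bound and (6) give $\operatorname{dist}(x_t,X^*)\le Ms_t^q$. Put $U_t=cY_t/M$ and $a=(1-q)/(15-q)$. Then (11) implies $U_t\le s_t^{-(15-q)}$. Since $(15-q)(1-a)=14$,
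$$U_t-U_{t-1}=\frac cM\,s_t^{-14}\ge\frac cM\,U_t^{1-a}.$$
Concavity of $U\mapsto U^a$ yields
$$U_t^a-U_{t-1}^a\ge aU_t^{a-1}(U_t-U_{t-1})\ge\frac{ac}M .$$
Summing over time,
$$s_t^{-(1-q)}\ge U_t^a\ge\frac{c(1-q)(t+1)}{15M}. \tag{12}$$
Together with (6), this proves the general bound. The first bound is the case $q=0$, $M=R$.

**(b)** Quadratic growth and (6) give $\operatorname{dist}(x_t,X^*)\le s_t/\sqrt\mu$. Hence (11) implies
$$c\sqrt\mu\,Y_t\le Q_t^{-7}=Y_t-Y_{t-1}.$$
It follows that $Y_t\ge e^{ct\sqrt\mu}Y_0$, and so $Q_t^{-7}\ge c\sqrt\mu\,e^{ct\sqrt\mu}Q_0^{-7}$. Now use $c=1/16$, $Q_0=2\Phi(x_0)$, (6), and $16^{1/7}<3/2$.

**(c)** If $Q_t\le32\Phi(z)$ for some $t\le T$, then (6) proves the claim. Otherwise $G_t\ge Q_t/32$ for all $t\le T$. By (7) and (9), $\|x_t-z\|\le\|x_0-z\|$ throughout this period. The derivation of (12) therefore applies with $c=1/32$, $q=0$ and $M=\|x_0-z\|$. ∎

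### A.4 Proof of Theorem 3

The cap gives $\theta_t\in[1/4,1]$. Let $\mathbb E_t$ denote expectation conditional on the history before cohort $t$ is drawn. Define
$$H_t=2\Phi(x_t)+\|m_t\|^2,\qquad D_t=(1-\theta_t)\big(\|m_t\|^2+s_t^2/32\big).$$
Under full participation, read $1/S$ as zero throughout this subsection.

**Lemma 8.** $\ \mathbb E_tH_{t+1}\le(1+8/S)H_t-\mathbb E_tD_t$.

*Proof.* Drop the time index on the variables, and put $\xi=\bar u-\mathbb E_t\bar u$. By (3), the population average of $\|u_i\|^2+\rho_i$ is at most $H$. In particular, $\mathbb E_t\|\xi\|^2\le H/S$.

Averaging (2) over all clients, with $h=\bar u$, gives
$$2\Phi(x+\bar u)\le H-\|\bar u\|^2+2\langle\xi,\bar u\rangle .$$
The next iterate is $(1-\theta)x+\theta(x+\bar u)$. By convexity,
$$H_{t+1}\le H-(1-\theta)\|m\|^2-\theta(1-\theta)\|\bar u\|^2+2\theta\langle\xi,\bar u\rangle .$$

Young's inequality and $(1-\theta)/\theta\le3$ give
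$$2\theta\langle\xi,\bar u\rangle\le2\langle\xi,\bar u\rangle+\tfrac12\theta(1-\theta)\|\bar u\|^2+6\|\xi\|^2 .$$
If $\theta<1$, then $\theta\|\bar u\|=s/4$, so $\theta\|\bar u\|^2\ge s^2/16$. In every case, therefore,
$$H_{t+1}\le H-D+2\langle\xi,\bar u\rangle+6\|\xi\|^2 .$$
Take expectations and use $\mathbb E_t\langle\xi,\bar u\rangle=\mathbb E_t\|\xi\|^2$. ∎

Call round $t$ *good* if the cohort averages of $\phi_i(x_t)$ and $\sqrt{\phi_i(x_t)}$ are both at least half of their population averages.

**Lemma 9.** *Given the past, a round fails to be good with probability at most $p=8\nu/S$. In a good round, for $z\in X^*$,*
$$G_t\ge H_t/32,\qquad(1-\theta_t)H_t\le128\chi D_t .$$

*Proof.* If $\Phi(x_t)=0$, the round is good and both inequalities are immediate. Otherwise let $X=\sqrt{\phi_i(x_t)}$ for a uniform client. Hölder's inequality gives $(\mathbb EX^2)^3\le(\mathbb EX)^2\,\mathbb EX^4$. By Assumption 3, $(\mathbb EX)^2\ge\Phi(x_t)/\nu$. Chebyshev's inequality then bounds each of the two failure probabilities by $4\nu/S$.

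In a good round, (6) gives $Q_t\ge\Phi(x_t)$, and hence $G_t\ge H_t/32$.

We next claim that $\Phi(x_t)\le\chi(s_t+\|m_t\|)^2$. For option R, this follows from $s_t^2=Q_t$. For option M, (5) and Assumption 3 give
$$s_t+\|m_t\|\ge\operatorname{avg}\|\nabla\phi_i(x_t)\|\ge\sqrt{2/\kappa}\,\operatorname{avg}\sqrt{\phi_i(x_t)}\ge\sqrt{\Phi(x_t)/(2\kappa\nu)} .$$
Consequently
$$H_t\le4\chi s_t^2+5\chi\|m_t\|^2\le128\chi\big(\|m_t\|^2+s_t^2/32\big).\qquad∎$$

**Lemma 10.** *Let $t_0$ be a stopping time with $H_{t_0}\le2\ell$, where $\ell>0$, and put $r=\operatorname{dist}(x_{t_0},X^*)$. Given the history at $t_0$, the expected number of further rounds until $H_t\le\ell$ is at most*
$$C\Big(r\sqrt{\frac\chi\ell}+\frac{(\chi+\nu)r^2}{S\ell}\Big).$$

*Proof.* Condition on that history, and let $z\in X^*$ be nearest to $x_{t_0}$. Let $N$ be the number of further rounds, truncated at a fixed integer, and put $\bar N=\mathbb EN$. All sums below run over these $N$ rounds, in each of which $H_t>\ell$. It suffices to bound $\bar N$ independently of the truncation.

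By (6), $\mathbb E_tG_t\ge H_t/16$. Hence (10) gives $\bar N\le32r^2/\ell$. This proves the lemma if $p>1/2$, so assume that $p\le1/2$.

*Total damping.* Concavity of the logarithm and Lemma 8 give
$$\mathbb E_t\log\frac{H_{t+1}+\ell}{H_t+\ell}\le\frac8S-\frac{\mathbb E_tD_t}{2H_t}.$$
The logarithms telescope to at least $-\log3$. Therefore $\mathbb E\sum D_t/H_t\le3+16\bar N/S$.

Put $\Gamma=\sum(1-\theta_t)$. Apply Lemma 9 in good rounds and $1-\theta_t\le1$ in the others:
$$\mathbb E\Gamma\le p\bar N+128\chi\,(3+16\bar N/S). \tag{13}$$

*Number of good rounds.* Fix $\tau>0$. Put $h=\ell/32$ and $b_t=\min\{V_t/h,\tau\}\in[0,\tau]$. Let $I_t$ indicate that round $t$ is good. We claim that
$$I_t\le b_{t+1}-b_t+4\tau(1-\theta_t)+\frac{V_{t+1}}{h\tau}. \tag{14}$$

If $V_{t+1}>h\tau$, then $b_{t+1}\ge b_t$ and the last term exceeds $1$, so (14) holds. Otherwise, (7) and Lemma 9 give $b_{t+1}\ge\theta_t(b_t+I_t)$. Then (14) follows from $b_{t+1}\le\tau$ and $1/\theta_t-1\le4(1-\theta_t)$.

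Summing (14) and using (10),
$$\sum I_t\le\tau(1+4\Gamma)+\frac{16r^2}{\ell\tau}.$$
The left side has expectation at least $\bar N/2$. Take expectations, insert (13), and minimize over $\tau$:
$$\bar N^2\le C\,\frac{r^2}\ell\Big(\chi+\frac{\chi+\nu}S\,\bar N\Big).$$
Solving this quadratic inequality proves the lemma. ∎

To prove Theorem 3, put $J=\lceil\log_2(\Phi(x_0)/\epsilon)\rceil$. Apply Lemma 10 successively with $\ell=2^j\epsilon$ for $j=J,J-1,\dots,1$. The first application is valid because $H_0=2\Phi(x_0)$, and the last ends at $T_\epsilon$.

By Theorem 1, $r\le R$ in every application. Summing the geometric series gives the first bound. Under quadratic growth, $r^2\le2\ell/\mu$ in every application, which gives the second. The distance bound after $T_\epsilon$ follows from Theorem 1. With full participation, Lemma 8 shows that $H_t$ is nonincreasing, which proves the last assertion. ∎

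## Appendix B. Proof of Theorem 4

Parts (i)–(iii) have two clients, so Assumption 3 holds with $\nu=2$.

**(i)** We use the classical zigzag orbit of steepest descent [21]. There are three cases.

- If $\sigma(1,0)\le2$, start at $(1,0)$. Each step multiplies the iterate by $1-\mu\,\sigma(1,0)\ge1-2\mu$.
- If $\sigma(0,1)\ge2$, start at $(0,1)$. Each step multiplies its norm by $(1-\mu)\sigma(0,1)-1\ge1-2\mu$.
- Otherwise, continuity gives a unit vector $(a,b)$ with $\sigma(a,b)=2$. Its image is $(1-2\mu)(a,-b)$. By invariance, $\sigma$ equals $2$ along the whole orbit.

**(ii)** The iterates stay on the first axis, where $m_{t+1}=\beta\big((1-\mu)m_t-\mu x_t\big)$. As long as the iterates lie in $[0,1]$, induction gives $-\beta\mu/(1-\beta)\le m_{t+1}\le0$. Hence $x_t\ge1-t\beta\mu/(1-\beta)\ge1/2$ in the stated range.

**(iii)** We adapt the standard chain construction [10, 22]. Work in $\ell_2$ and put $\omega=1-2\sqrt\mu$. Constraint $1$ is $x^{(1)}=1$, and constraint $j\ge2$ is $x^{(j)}=\omega x^{(j-1)}$. One client holds the odd constraints and the other holds the even ones. Their only common solution is $z^{(j)}=\omega^{j-1}$.

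The constraints of each client have orthogonal normals of squared length at most $2$. If $B$ denotes the right shift, it follows that
$$\Phi(x)\ge\tfrac18\|(I-\omega B)(x-z)\|^2\ge\tfrac\mu2\|x-z\|^2 .$$

Suppose that all vectors are supported on the first $t$ coordinates after $t$ rounds. In the next round, the owner of constraint $t+1$ can activate coordinate $t+1$. Constraint $t+2$ belongs to the other client, which cannot use it before communication. By induction, $x_T$ is supported on the first $T$ coordinates. Thus $\|x_T-z\|\ge\omega^T\|z\|=\omega^TR$.

**(iv)** Let $d=2ST$ and $x_0=0$. Draw $z$ uniformly from the sphere of radius $R$ in $\mathbb R^d$. For each $a\in\{\pm d^{-1/2}\}^d$, include a client with solution set $\{x:\langle a,x-z\rangle=0\}$. Then $\Phi(x)=\|x-z\|^2/(2d)$, and the fourth-moment bound for Rademacher sums gives $\nu\le3$.

Even complete descriptions of the sampled clients reveal only the projection of $z$ onto a subspace of dimension at most $ST$. This subspace is independent of $z$. Given that information, the orthogonal component of $z$ has mean zero, and its expected squared length is at least $R^2/2$. Every output $\hat x$ therefore satisfies
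$$\mathbb E\,\Phi(\hat x)\ge\frac{R^2}{4d}=\frac{R^2}{8ST}.\qquad∎$$
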